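\documentclass{article}
\usepackage{parskip}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title{Beyond $1-1/e$ for MAP Inference of Determinantal\\ Point Processes under Every Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every eigenvalue of the kernel $L$ exceeds one, the MAP objective $\log\det L_X$ of a determinantal point process is monotone and submodular. Han, Kambadur, Park and Shin used this to prove that their greedy algorithm attains $1-1/e$ of the optimum among sets of the same size, up to an additive error that depends on the kernel. Under the same assumption, we give a randomized polynomial-time algorithm with ratio $0.68$ and no additive error. It works under an arbitrary matroid constraint, given only by an independence oracle. We round two concave relaxations and bound each output by a sum over the eigenvalues of the optimal submatrix. Neither bound beats $1-1/e$ in the worst case, but a fixed average of the two does, eigenvalue by eigenvalue.
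\end{abstract}

\section{Introduction}

A determinantal point process (DPP) with kernel $L$ gives a set $X$ of items a probability proportional to $\det L_X$ \cite{KT12}. MAP inference asks for the feasible set of largest probability. Han, Kambadur, Park and Shin \cite[Theorem 1]{HKPS17} proved that if $\lambda_{\min}(L)>1$, the output $X$ of their fast greedy algorithm satisfies
\begin{equation}\label{eq:han}
\log\det L_X\ \ge\ (1-1/e)\max_{|Z|=|X|}\log\det L_Z-2|X|\varepsilon,
\end{equation}
where $\varepsilon$ is the largest error of a linearization of the log-determinant.

The constant $1-1/e\approx0.632$ comes from the general theory of monotone submodular functions \cite{NWF78}. It is attainable under every matroid constraint \cite{CCPV11}, and it is optimal for that class of functions \cite{NW78,Feige98}. We show that for log-determinants it can be beaten under every matroid constraint.

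{\bf Contribution.}
Our main result (Theorem \ref{thm:main}) is a randomized polynomial-time algorithm that takes a kernel with $\lambda_{\min}(L)>1$ and any matroid $\M$, and returns an independent set $X$ with
\[
\log\det L_X\ \ge\ 0.68\max_{Z\text{ independent in }\M}\log\det L_Z .
\]
The setting of \eqref{eq:han} is the uniform matroid. We assume nothing about the condition number of $L$. The matroid need not be representable, and its bases need not support a negatively dependent distribution.

The algorithm returns the better of two sets. The first comes from the Poisson extension of the objective (Section \ref{sec:poisson}). It collects almost the full contribution of the eigenvalues of the optimal submatrix that are close to one, and at least $1-1/e$ of the contribution of the others. The second comes from a lower bound on the expected determinant of a random base (Section \ref{sec:count}). It collects almost the full contribution of the large eigenvalues.

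The main step is that lower bound (Lemma \ref{lem:round}). Earlier bounds of this type lose a constant factor for every selected item or every dimension, which can exceed the whole optimum. Ours loses a bounded amount on each large eigenvalue and only a constant fraction of the contribution of each small one.

{\bf Related work.}
Exact greedy selection of $k$ out of $d$ items takes $O(dk^2)$ time \cite{CZZ18}, which removes the last term of \eqref{eq:han}. Later work on greedy selection \cite{HOSFI22,IS26} keeps the constant $1-1/e$. The best published multiplicative guarantee that we know for our problem is that of Sviridenko, Vondr\'ak and Ward \cite{SVW17}. It has the form $1-c/e$, up to an arbitrarily small error, for a curvature parameter $c\le1$. It tends to $1-1/e$ on ill-conditioned kernels.

A second line of work approximates the determinant itself. For sets of size $k$, the loss in $\log\det$ is $k+o(k)$ under a cardinality constraint \cite{Nikolov15}. For matroids, capacity inequalities in the style of Gurvits \cite{Gurvits08} first gave estimates of the optimal value \cite{NS16,AO17,SV17,AOV18}. Very recently, Bansal, Li, Singh and Xu \cite{BLSX26} and Laddha \cite{Laddha26} gave algorithms for all matroids. The smallest loss in these two papers is about $2k$ for $k\times k$ determinants. Such additive bounds say nothing when the optimum is below $2k$.

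Our second algorithm follows the scheme of \cite{Laddha26} and \cite[Remark 1.4]{BLSX26}: fit a log-concave distribution on bases, then apply conditional expectations with the counting algorithm of Chen and Liu \cite{CL26}. The relaxation and its analysis are different. The induction in Lemma \ref{lem:round} is modeled on \cite{AO17,AOV18}. For our first algorithm, the idea that Poisson sampling makes a relaxation concave is due to Dughmi, Roughgarden and Yan \cite{DRY11}, who used it for sums of matroid rank functions. Poisson expectations also govern concave coverage problems \cite{BFF21}.

{\bf Organization.}
Section \ref{sec:prelim} fixes notation and lists the results we import. Sections \ref{sec:poisson} and \ref{sec:count} give the algorithms and their guarantees. All proofs are in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

The ground set is $[d]$, and $L_X$ is the principal submatrix indexed by $X$. We write $\one_X$ for the indicator vector of $X$ and $\mathbf e_i$ for that of $\{i\}$. For vectors $y,c$ and a set $S$, let $y^c=\prod_iy_i^{c_i}$, $y^S=\prod_{i\in S}y_i$ and $y(S)=\sum_{i\in S}y_i$. Logarithms are natural, $0\log0=0$ and $0^0=1$.

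\subsection{MAP Inference under a Matroid}

Throughout, $L$ is a rational symmetric matrix with $\lambda_{\min}(L)>1$. Put $K=L-I$ and write $K_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^d$. For $y\in\mathbb R^d_{\ge0}$, define
\[
p(y)=\det\Big(I+\sum_iy_iv_iv_i^\top\Big)=\det(I+\diag(y)K)=\sum_{T\subseteq[d]}y^T\det K_T
\]
and $f(y)=\log p(y)$. The function $f$ is concave and nondecreasing, and $f(\one_X)=\log\det L_X$.

The matroid $\M$ has rank $k\ge1$ and base polytope $P$. We delete its loops. By monotonicity, some base $O$ is optimal. If $t_1,\dots,t_k>0$ are the eigenvalues of $K_O$, the optimal value is
\[
\OPT=\log\det L_O=\sum_{a=1}^k\log(1+t_a).
\]
Running time counts arithmetic operations and calls to the independence oracle. The input size is the bit length of $L$.

\begin{fact}[Swap rounding \cite{CVZ10}]\label{fact:swap}
Given $x\in P$ as a convex combination of bases, one can sample in polynomial time a base $B$ such that $\E\,g(B)\ge\E\,g(R)$ for every submodular set function $g$. Here $R$ contains each $i$ independently with probability $x_i$.
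\end{fact}

\subsection{Lorentzian Polynomials and Counting}

A homogeneous polynomial is Lorentzian exactly when it is completely log-concave \cite{BH20}. We count the zero polynomial as Lorentzian and use only the following properties.

\begin{fact}[\cite{AOV18,BH20}]\label{fact:lor}
The polynomial $\sum_{B\text{ base}}z^B$ of any matroid is Lorentzian. So is $\det(\sum_iy_iA_i)$ for positive semidefinite matrices $A_i$. The class is closed under products, positive scaling of variables, derivatives in nonnegative directions, and setting variables to zero. A nonzero Lorentzian polynomial is log-concave on the positive orthant.
\end{fact}

\begin{fact}[{\cite[Theorem 1.6]{CL26}; see also \cite[Theorem 2.8]{Laddha26}}]\label{fact:count}
Let $\mu_1,\mu_2:2^{[d]}\to\mathbb R_{\ge0}$ have Lorentzian generating polynomials $\sum_S\mu_j(S)y^S$. Suppose that for each $\mu_j$ we have a value oracle, a set in its support, and a bound $\rho$ on the ratio of any two of its positive values. Then $\sum_S\mu_1(S)\mu_2([d]\setminus S)$ can be estimated within a factor $1\pm\delta$, with probability at least $3/4$, using $\mathrm{poly}(d,\log\rho,1/\delta)$ arithmetic operations and oracle calls.
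\end{fact}

\section{Inference by the Poisson Extension}\label{sec:poisson}

\subsection{Key Ideas}

{\bf Repeated items.}
Let $N\sim\mathrm{Poi}(x)$ have independent Poisson coordinates with means $x_i$, and set
\[
F(x)=\E_{N\sim\mathrm{Poi}(x)}\,f(N).
\]
An item that is drawn twice contributes $2v_iv_i^\top$. With this convention $F$ is concave, so we can maximize it over $P$. It lies below the multilinear extension, so rounding loses nothing.

{\bf Reduction to eigenvalues.}
Replacing the independent multiplicities on $O$ by one common multiplicity can only lower $F(\one_O)$. The resulting value is $\sum_a\psi_1(t_a)$, where
\[
\psi_1(t)=\E\log(1+t\xi),\qquad\xi\sim\mathrm{Poi}(1).
\]

\subsection{Algorithm Description and Guarantee}

\begin{algorithm}[h]
\caption{Poisson DPP Inference}\label{alg:one}
\begin{algorithmic}[1]
\STATE {\bf Input:} kernel $L$, matroid $\M$, accuracy $\eta\in(0,1)$, failure probability $\zeta$
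\STATE $h\leftarrow\eta/(16k^2)$, \ $b\leftarrow\max_i\log L_{ii}$, \ $x\leftarrow$ indicator of any base
\FOR{$\lceil h^{-1}\log(4/\eta)\rceil$ rounds}
\STATE Estimate each coordinate of $\nabla F(x)$ within $hb$ by sampling.
\STATE $B\leftarrow$ a base of maximum estimated weight; \ $x\leftarrow(1-h)x+h\one_B$
\ENDFOR
\STATE {\bf return} the best of $\lceil2\eta^{-1}\log(2/\zeta)\rceil$ independent swap roundings of $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Algorithm \ref{alg:one} runs in time polynomial in the input size, $1/\eta$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, its output $X_1$ satisfies
\[
\log\det L_{X_1}\ge\sum_{a=1}^k\psi_1(t_a)-\eta\,\OPT .
\]
\end{theorem}

The ratio $\psi_1(t)/\log(1+t)$ tends to $1$ as $t\to0$ and to $1-1/e$ as $t\to\infty$. Large eigenvalues therefore need another method.

\section{Inference by Approximate Counting}\label{sec:count}

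\subsection{Key Ideas}

{\bf Averaging the determinant.}
For a random base $B$, the quantity $\log\E\det L_B$ can be much larger than $\E\log\det L_B$. For suitable distributions, Fact \ref{fact:count} lets us find a base that nearly attains the larger one.

{\bf Two vectors of marginals.}
Expand $\det L_B=\sum_{T\subseteq B}\det K_T$. Our relaxation has marginals $x$ for the base $B$ and marginals $c\le x$ for the subset $T$. The rounding loss is charged to $T$ alone. Precisely, for $x\in P$ and $0\le c\le x$, let $\capa_c=\inf_{y>0}p(y)/y^c$ and
\begin{equation}\label{eq:phi}
\Phi(x,c)=\log\capa_c+\sum_{i=1}^d\Big(x_i\log x_i-(x_i-c_i)\log(x_i-c_i)-c_i\log(2e)\Big).
\end{equation}
This function is jointly concave. Its maximum is at least $\sum_a\psi_2(t_a)$, where
\[
\psi_2(t)=2\log u-1+\frac1u,\qquad u=\frac{1+\sqrt{1+2t}}2 .
\]
Note that $t=2u(u-1)$.

\subsection{Algorithm Description and Guarantee}

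For $\theta\in\mathbb R^d$, let $\nu_\theta$ be the distribution on bases with $\nu_\theta(B)\propto e^{\theta(B)}$. Define
\[
\Lambda_x(\theta)=\log\sum_{B\text{ base}}e^{\theta(B)}-\langle\theta,x\rangle .
\]

\begin{algorithm}[h]
\caption{Counting-Based DPP Inference}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bf Input:} kernel $L$, matroid $\M$, accuracy $\eta\in(0,1)$, failure probability $\zeta$
\STATE Find a feasible pair $(x,c)$ with $\Phi(x,c)\ge\max\Phi-\eta/3$.
\STATE Find $\theta$ with $\Lambda_x(\theta)\le\inf\Lambda_x+\eta/3$.
\FOR{$i=1$ {\bf to} $d$}
\STATE For each of the decisions $i\in B$ and $i\notin B$ that is still feasible, estimate the expectation of $\det L_B$ under $\nu_\theta$, given this and all earlier decisions, within a factor $e^{\pm\eta/(6d)}$.
\STATE Adopt the decision with the larger estimate.
\ENDFOR
\STATE {\bf return} the base defined by the decisions
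\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Algorithm \ref{alg:two} can be implemented in time polynomial in the input size, $1/\eta$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, its output $X_2$ satisfies
\[
\log\det L_{X_2}\ge\sum_{a=1}^k\psi_2(t_a)-\eta .
\]
\end{theorem}

The ratio $\psi_2(t)/\log(1+t)$ tends to $1/2$ as $t\to0$ and to $1$ as $t\to\infty$.

\subsection{Combining the Two Algorithms}

One kernel can have eigenvalues on many scales, so we cannot simply sort kernels into two cases. However, both guarantees are sums over the same eigenvalues, and we can average them term by term.

\begin{theorem}[Main result]\label{thm:main}
Suppose $\lambda_{\min}(L)>1$, and let $\M$ be any matroid given by an independence oracle. Run Algorithms \ref{alg:one} and \ref{alg:two} with $\eta=1/2000$ and failure probability $\zeta/2$ each, and let $X$ be the better output. With probability at least $1-\zeta$,
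\[
\log\det L_X\ \ge\ 0.68\max_{Z\text{ independent in }\M}\log\det L_Z .
\]
The running time is polynomial in the input size and $\log(1/\zeta)$.
\end{theorem}

\section{Proof of Theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:one}}

{\bf Concavity.}
For $n\in\mathbb Z^d_{\ge0}$, write $\Delta_if(n)=f(n+\mathbf e_i)-f(n)$. Put
\[
H_{ij}=v_i^\top\Big(I+\sum_ln_lv_lv_l^\top\Big)^{-1}v_j,\qquad
C_{ij}=\frac{H_{ij}}{\sqrt{(1+H_{ii})(1+H_{jj})}} .
\]
The matrix $C$ is positive semidefinite and $|C_{ij}|<1$. The matrix determinant lemma gives $\Delta_if(n)=\log(1+H_{ii})\in[0,b]$. It also gives, for all $i,j$ including $i=j$,
\begin{equation}\label{eq:second}
\Delta_i\Delta_jf(n)=\log(1-C_{ij}^2)=-\sum_{m\ge1}\frac{C_{ij}^{2m}}m .
\end{equation}
These numbers lie in $[-b,0]$. By the Schur product theorem, they form a negative semidefinite matrix. Differentiating the Poisson weights yields $\partial_iF=\E\,\Delta_if(N)$ and $\partial_i\partial_jF=\E\,\Delta_i\Delta_jf(N)$. Hence $F$ is concave.

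{\bf Rounding.}
A concave function $\varphi$ on $\mathbb Z_{\ge0}$ satisfies $\varphi(m)\le\varphi(0)+m(\varphi(1)-\varphi(0))$. So replacing a Poisson coordinate of $N$ by a Bernoulli variable with the same mean does not decrease $\E f$. We replace all coordinates in turn. The set function $S\mapsto f(\one_S)$ is submodular by \eqref{eq:second}, so Fact \ref{fact:swap} shows that a swap rounding $B$ of $x$ satisfies
\begin{equation}\label{eq:swap}
F(x)\le\E\log\det L_B\le\OPT .
\end{equation}

{\bf Value at the optimum.}
Fix a set $S$, an item $j\notin S$ and a vector $n\in\mathbb Z_{\ge0}^d$ that vanishes on $S\cup\{j\}$. Let $g(r,s)=f(n+r\one_S+s\mathbf e_j)$. Its mixed differences are nonpositive by \eqref{eq:second}, so
\[
g(r,s)+g(s,r)\ge g(r,r)+g(s,s).
\]
Thus $\E\,g(\xi,\xi')\ge\E\,g(\xi,\xi)$ for independent $\xi,\xi'\sim\mathrm{Poi}(1)$. Merging the coordinates of $O$ one at a time in this way gives
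\begin{equation}\label{eq:value}
F(\one_O)\ge\E f(\xi\one_O)=\E\log\det(I+\xi K_O)=\sum_a\psi_1(t_a).
\end{equation}

{\bf Convergence.}
Each sample $\Delta_if(N)$ lies in $[0,b]$. By Hoeffding's inequality, polynomially many samples make all estimates in line 4 accurate with probability at least $1-\zeta/2$. Assume that they are. Let $D=F(\one_O)-F(x)$ at the start of a round. By the choice of $B$ and concavity,
\[
\langle\nabla F(x),\one_B-x\rangle\ge\langle\nabla F(x),\one_O-x\rangle-2khb\ge D-2khb .
\]
We have $\|\one_B-x\|_1\le2k$ and $|\partial_i\partial_jF|\le b$. By Taylor's theorem, the next value of $D$ is at most $(1-h)D+4k^2h^2b$. Initially $D\le\OPT$ by \eqref{eq:swap}, and $b\le\OPT$ because there are no loops. At the end, therefore,
\[
D\le\tfrac\eta4\OPT+4k^2hb\le\tfrac\eta2\OPT .
\]
The value of a base lies in $[0,\OPT]$. So by \eqref{eq:swap}, each rounding has value at least $F(x)-\frac\eta2\OPT$ with probability at least $\eta/2$. All the roundings fail with probability at most $\zeta/2$. Together with \eqref{eq:value}, this proves Theorem \ref{thm:one}. \qed

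\subsection{Proof of Theorem \ref{thm:two}}

We use three lemmas, which are proved in Sections \ref{sec:pfround}--\ref{sec:pfimpl}.

\begin{lemma}\label{lem:round}
Let $x\in P$ and $0\le c\le x$. If $\Lambda_x(\theta)\le\inf\Lambda_x+\delta$, then
\[
\log\E_{B\sim\nu_\theta}\det L_B\ge\Phi(x,c)-\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:relax}
There is a vector $c$ with $0\le c\le\one_O$ and $\Phi(\one_O,c)\ge\sum_a\psi_2(t_a)$.
\end{lemma}

\begin{lemma}\label{lem:impl}
Lines 2, 3 and 5 of Algorithm \ref{alg:two} can be carried out in the stated time, with total failure probability at most $\zeta$.
\end{lemma}

By Lemmas \ref{lem:round} and \ref{lem:relax}, after line 3 we have $\log\E_{\nu_\theta}\det L_B\ge\sum_a\psi_2(t_a)-2\eta/3$. In each round, the current conditional expectation is a weighted average of those for the feasible decisions. The adopted decision therefore lowers it by a factor of at most $e^{\eta/(3d)}$. After $d$ rounds it equals $\det L_{X_2}$, which proves Theorem \ref{thm:two}. \qed

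\subsection{Proof of Theorem \ref{thm:main}}

The following scalar bounds are proved in Section \ref{sec:pfscalar}.

\begin{lemma}\label{lem:scalar}
For every $t\ge0$,
\[
\psi_1(t)\ge\Big(1-\frac1e\Big)\log(1+t)+\frac7{32}\cdot\frac t{1+t},\qquad
\psi_2(t)\ge\frac78\Big(\log(1+t)-\frac t{1+t}\Big).
\]
\end{lemma}

With weights $4/5$ and $1/5$, the terms in $t/(1+t)$ cancel:
\[
\frac45\psi_1(t)+\frac15\psi_2(t)\ge\Big(\frac45\Big(1-\frac1e\Big)+\frac7{40}\Big)\log(1+t)\ge0.6806\log(1+t).
\]
Assume that both algorithms succeed. If $\OPT\ge1$, Theorems \ref{thm:one} and \ref{thm:two} give
\[
\log\det L_X\ge\tfrac45\log\det L_{X_1}+\tfrac15\log\det L_{X_2}\ge(0.6806-\eta)\OPT\ge0.68\,\OPT .
\]
If $\OPT<1$, then every $z_a=\log(1+t_a)$ is below $1$, and so $t_a/(1+t_a)=1-e^{-z_a}\ge z_a/2$. Theorem \ref{thm:one} and Lemma \ref{lem:scalar} then give $\log\det L_{X_1}\ge(1-1/e+7/64-\eta)\OPT\ge0.74\,\OPT$. This proves Theorem \ref{thm:main}. \qed

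\subsection{Proof of Lemma \ref{lem:round}}\label{sec:pfround}

For $G\subseteq[d]$, define a multiaffine polynomial in the variables $(y_i,w_i)_{i\notin G}$ by
\[
Z_G(y,w)=\E_{B\sim\nu_\theta}\Big[w^{B\setminus G}\det\Big(I+\sum_{i\in B\cap G}v_iv_i^\top+\sum_{i\notin G}y_iv_iv_i^\top\Big)\Big].
\]
Let $\beta_i=x_i^{x_i}(x_i-c_i)^{-(x_i-c_i)}(2e)^{-c_i}$. We prove by induction on $|G|$ that
\begin{equation}\label{eq:ind}
Z_G(y,w)\ge e^{-\delta}\capa_c\ \prod_{i\in G}\beta_i\ \prod_{i\notin G}y_i^{c_i}w_i^{x_i}\qquad\text{for all }y,w>0 .
\end{equation}
The case $G=[d]$ is the lemma. For $G=\emptyset$, we have $Z_\emptyset=p(y)\,\E\,w^B$. Here $p(y)\ge\capa_c\,y^c$ by definition, and
\[
\E\,w^B=e^{\Lambda_x(\theta+\log w)-\Lambda_x(\theta)}\,w^x\ge e^{-\delta}w^x .
\]

Now let $i\notin G$, and fix positive values for all variables other than $y_i,w_i$. Then
\[
Z_G=\alpha_0+\alpha_1y_i+\alpha_2w_i+\alpha_3y_iw_i,\qquad Z_{G\cup\{i\}}=\alpha_0+\alpha_2+\alpha_3,
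\]
with all $\alpha_j\ge0$. The induction step has two parts.

{\bf A correlation bound.}
We claim that
\begin{equation}\label{eq:two}
\alpha_1\alpha_2\le2\alpha_0\alpha_3 .
\end{equation}
This is the familiar factor two for log-concave polynomials \cite{AOV18,HSW22}, and we only need to exhibit the right polynomial. Let $A=K+\diag(\one_G)$, which is positive definite, and consider
\[
\det\big(y_0I+\diag(y)A\big)\cdot\sum_B\nu_\theta(B)\,z^{[d]\setminus B}.
\]
The first factor equals $\det(y_0I+A^{1/2}\diag(y)A^{1/2})$. The second is a rescaled basis polynomial of the dual matroid. By Fact \ref{fact:lor} the product is Lorentzian. It remains so when we apply $\prod_{j\in G}(\partial_{y_j}+\partial_{z_j})$ and set $y_j=z_j=0$ for $j\in G$.

Now set $y_0=1$, so that the first factor is $\sum_Uy^U\det A_U$. The operation above keeps exactly the pairs $(U,B)$ with $U\cap G=B\cap G$. Since $\det A_U=\sum_{U\setminus G\subseteq T\subseteq U}\det K_T$, the result is $z^{[d]\setminus G}Z_G(y,1/z)$. Restricting it to the variables $y_i,z_i$ shows that
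\[
\alpha_2+\alpha_3y_i+\alpha_0z_i+\alpha_1y_iz_i
\]
is log-concave on the positive quadrant. If $\alpha_2=0$, then \eqref{eq:two} is trivial. Otherwise, by continuity, the Hessian of the logarithm is negative semidefinite at the origin. There it equals
\[
\frac1{\alpha_2^2}\begin{pmatrix}-\alpha_3^2&\alpha_1\alpha_2-\alpha_0\alpha_3\\ \alpha_1\alpha_2-\alpha_0\alpha_3&-\alpha_0^2\end{pmatrix}.
\]
Its determinant is nonnegative, which gives \eqref{eq:two}.

{\bf Eliminating item $i$.}
Drop the subscript $i$ from $x,c,y,w,\beta$. By \eqref{eq:ind}, it suffices to prove the following statement. If \eqref{eq:two} holds and
\begin{equation}\label{eq:hyp}
\alpha_0+\alpha_1y+\alpha_2w+\alpha_3yw\ge\Gamma y^cw^x\qquad\text{for all }y,w>0,
\end{equation}
where $\Gamma\ge0$ and $0\le c\le x\le1$, then $\alpha_0+\alpha_2+\alpha_3\ge\Gamma\beta$.

If $c=0$, take $w=1$ and $y\to0$. If $c=1$, then $x=1$, and letting $y,w\to\infty$ gives $\alpha_3\ge\Gamma\ge\Gamma\beta$. So let $0<c<1$. We may assume that all $\alpha_j>0$. Indeed, raising $\alpha_0,\alpha_3$ slightly and $\alpha_1,\alpha_2$ by a sufficiently smaller amount preserves \eqref{eq:two} and \eqref{eq:hyp}, and we can then pass to the limit.

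Put $w=1+s$ with $s>0$, and let $a=\alpha_0+\alpha_2$ and $a'=\alpha_1+\alpha_3$. From \eqref{eq:two} we get $a'\alpha_2\le2a\alpha_3$. The weighted AM--GM inequality gives $(1+s)^x\ge s^c\,x^xc^{-c}(x-c)^{-(x-c)}$. Hence \eqref{eq:hyp} implies
\begin{equation}\label{eq:shift}
a+a'y+\alpha_2s+\alpha_3ys\ge\Gamma'(ys)^c,\qquad\Gamma'=\Gamma\beta\,(2e/c)^c .
\end{equation}
Let $\tau=c/(1-c)$. Choose $y,s>0$ with $ys=a\tau^2/(2\alpha_3)$ and $a'y=\alpha_2s$. Then $a'y=\sqrt{a'\alpha_2\,ys}\le a\tau$. So the left side of \eqref{eq:shift} is at most $a(1+\tau)^2=a/(1-c)^2$. Rearranging,
\[
a^{1-c}\alpha_3^c\ge\Gamma'\,2^{-c}c^{2c}(1-c)^{2-2c}.
\]
Applying AM--GM once more, and using $(1-c)^{1-c}\ge e^{-c}$, we obtain
\[
a+\alpha_3\ge\Big(\frac a{1-c}\Big)^{1-c}\Big(\frac{\alpha_3}c\Big)^c\ge\Gamma'\,2^{-c}c^c(1-c)^{1-c}\ge\Gamma\beta .
\]
This completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:relax}}

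Write $K_O=U\diag(t)U^\top$, where $U$ is orthogonal with rows indexed by $O$. Fix $y>0$. Setting the coordinates outside $O$ to zero and applying the Cauchy--Binet formula gives
\[
p(y)\ge\det(I+\diag(y_O)K_O)=\sum_{J\subseteq[k]}t^J\sum_{S\subseteq O,\,|S|=|J|}\det(U_{S,J})^2\,y^S .
\]
For fixed $J$, the numbers $\det(U_{S,J})^2$ are the probabilities of a projection DPP, in which $i$ has marginal $\sum_{a\in J}U_{ia}^2$. Let $g_a=\prod_{i\in O}y_i^{U_{ia}^2}$. By AM--GM, the inner sum is at least $\prod_{a\in J}g_a$. Thus $p(y)\ge\prod_a(1+t_ag_a)$.

Let $u_a>1$ satisfy $t_a=2u_a(u_a-1)$, and put $\ell_a=1-1/u_a\in(0,1)$. Define $c_i=\sum_aU_{ia}^2\ell_a$ for $i\in O$, and $c_i=0$ otherwise. Then $0\le c\le\one_O$, $\sum_ic_i=\sum_a\ell_a$ and $\prod_ag_a^{\ell_a}=y^c$. From $1+tg\ge(tg/\ell)^\ell(1-\ell)^{-(1-\ell)}$ we obtain
\[
\log\capa_c\ge\sum_a\Big(\ell_a\log\frac{t_a}{\ell_a}-(1-\ell_a)\log(1-\ell_a)\Big).
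\]
The matrix $(U_{ia}^2)$ is doubly stochastic and $-(1-\ell)\log(1-\ell)$ is concave in $\ell$, so
\[
-\sum_{i\in O}(1-c_i)\log(1-c_i)\ge-\sum_a(1-\ell_a)\log(1-\ell_a).
\]
Insert both bounds in \eqref{eq:phi}. Since $t_a/(2\ell_a)=u_a^2$ and $1-\ell_a=1/u_a$,
\[
\Phi(\one_O,c)\ge\sum_a\Big(\ell_a\log\frac{t_a}{2e\ell_a}-2(1-\ell_a)\log(1-\ell_a)\Big)=\sum_a(2\log u_a-\ell_a).
\]
The last sum is $\sum_a\psi_2(t_a)$. \qed

\subsection{Proof of Lemma \ref{lem:impl}}\label{sec:pfimpl}

Choose $\kappa\ge1$ such that the eigenvalues of $K$ lie in $[1/\kappa,\kappa]$. As $K$ is rational and positive definite, $\log\kappa$ can be taken polynomial in the input size.

{\bf Line 2.}
Substituting $y_i=c_ie^{s_i}$ in the definition of $\capa_c$ gives
\[
\log\capa_c+\sum_ic_i\log c_i=\inf_{s\in\mathbb R^d}\Big(f(c_1e^{s_1},\dots,c_de^{s_d})-\langle c,s\rangle\Big).
\]
This also holds when some $c_i=0$, because the infimum over such a $y_i$ is approached at $0$. The right side is an infimum of concave functions of $c$. The remaining part of $\Phi$ is a linear function plus $\sum_ix_i\,\mathrm H(c_i/x_i)$, where $\mathrm H$ is the binary entropy. Each term of this sum is the perspective of a concave function. Hence $\Phi$ is jointly concave. Also $\kappa^{-d}\le\capa_c\le(1+\kappa)^d$, so $|\Phi|$ is polynomially bounded.

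To evaluate $\log\capa_c$, we minimize the convex function $s\mapsto\log p(e^s)-\langle c,s\rangle$. Its $i$-th partial derivative is $\Pr[i\in T]-c_i$, where $T$ is drawn with probability proportional to $e^{s(T)}\det K_T$. Given the other items, the odds of $i\in T$ are $e^{s_i}$ times a Schur complement in $[1/\kappa,\kappa]$. The derivative therefore lies between $-\kappa e^{-s_i}$ and $\kappa e^{s_i}$. So clipping $s$ to $[-R,R]^d$ raises the function by at most $d\kappa e^{-R}$.

It follows that the ellipsoid method evaluates $\Phi$ in time polynomial in the input size and the number of bits of precision. The polytope $\{(x,c):x\in P,\ 0\le c\le x\}$ has a polynomial-time separation oracle. A second use of the ellipsoid method \cite{GLS88} then carries out line 2.

{\bf Line 5.}
The bases that agree with a feasible list of decisions are the bases of a matroid $\M'$. The oracle for $\M$ lets us test feasibility and find one of them. The required conditional expectation is
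\begin{equation}\label{eq:ratio}
\sum_{B\text{ base of }\M'}e^{\theta(B)}\det L_B\ \Big/\sum_{B\text{ base of }\M'}e^{\theta(B)} .
\end{equation}
Let $\mu_1(S)=\det L_S$ for $|S|=k$, and $\mu_1(S)=0$ otherwise. Up to a constant, its generating polynomial is $\partial_{y_0}^{d-k}\det(y_0I+\diag(y)L)$ at $y_0=0$. Let $\mu_2([d]\setminus B)=e^{\theta(B)}$ for bases $B$ of $\M'$, and let $\mu_2$ vanish elsewhere. Both generating polynomials are Lorentzian by Fact \ref{fact:lor}. The logarithms of their coefficient ranges are polynomial, because $\theta$ will be polynomially bounded. Fact \ref{fact:count} now estimates the numerator of \eqref{eq:ratio}. With $I$ in place of $L$, it estimates the denominator.

{\bf Line 3.}
This is the standard fitting of a maximum-entropy distribution \cite{SiV14}. We include a bound on $\theta$, since $x$ may lie on the boundary of $P$. Sort the coordinates of $\theta$, and let $W$ be the set of items above a gap of size $\gamma$. A base with $|B\cap W|<\operatorname{rank}(W)$ admits an exchange that raises $\theta(B)$ by at least $\gamma$, so its probability is at most $e^{-\gamma}$. Since $x(W)\le\operatorname{rank}(W)$,
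\[
\langle\nabla\Lambda_x(\theta),\one_W\rangle=\E_{\nu_\theta}|B\cap W|-x(W)\ge-d2^de^{-\gamma}.
\]
Let $\gamma_0=\log(6d^22^d/\eta)$. Shrinking every larger gap to $\gamma_0$ raises $\Lambda_x$ by at most $d^22^de^{-\gamma_0}=\eta/6$. Adding a constant to all coordinates leaves $\Lambda_x$ unchanged. So it suffices to minimize $\Lambda_x$ within $\eta/6$ over the box $[0,d\gamma_0]^d$.

The function $\Lambda_x$ is convex, and its partial derivatives $\Pr_{\nu_\theta}[i\in B]-x_i$ lie in $[-1,1]$. Each of these probabilities is a ratio of two sums like the denominator of \eqref{eq:ratio}. It can therefore be estimated to any inverse-polynomial accuracy, and projected gradient descent needs polynomially many steps. The same derivative bound lets us round the weights $e^{\theta_i}$ to rationals.

We call Fact \ref{fact:count} polynomially many times. Taking medians of repeated estimates makes the total failure probability at most $\zeta$. \qed

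\subsection{Proof of Lemma \ref{lem:scalar}}\label{sec:pfscalar}

Let $s=t/(1+t)\in[0,1)$. For an integer $m\ge1$, concavity of the logarithm gives
\[
\log(1+mt)-\log(1+t)=\log(1-s+sm)\ge s\log m .
\]
Averaging over $m=\xi\ge1$ proves the first bound, because $\Pr[\xi\ge1]=1-1/e$ and
\[
\frac1e\Big(\frac{\log2}2+\frac{\log3}6+\frac{\log4}{24}+\frac{\log5}{120}\Big)>0.22>\frac7{32}.
\]

For the second bound, let $Q=1+t=2u^2-2u+1$. We must show that
\[
g(u)=8\Big(2\log u-1+\frac1u\Big)-7\Big(\log Q-1+\frac1Q\Big)
\]
is nonnegative for $u\ge1$. We have $g(1)=0$ and
\[
g'(u)=\frac{4(2u-1)\,r(u)}{u^2Q^2},\qquad r(u)=u^4-9u^3+16u^2-8u+2 .
\]
Since $r(1+w)=w^4-5w^3-5w^2+w+2$, Descartes' rule of signs allows at most two roots with $u>1$. The values $r(1)=2$, $r(6)=-118$ and $r(7)=44$ show that there are exactly two, and that the larger one, $u_*$, lies in $(6,7)$. So $g$ rises, falls until $u_*$, and then rises again. It remains to check that $g(u_*)>0$.

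On $[6,7]$ the polynomial $r$ is convex, so $r\le44$ and $g'\le4\cdot13\cdot44/(6^2\cdot61^2)<0.02$. Finally,
\[
g(7)=16\log7-\frac{48}7-7\log85+\frac{588}{85}>0.09 .
\]
Hence $g(u_*)>0.07$. \qed

\section{Conclusion}

For kernels with smallest eigenvalue above one, MAP inference can be approximated within $0.68>1-1/e$ under every matroid constraint. The improvement over \cite{HKPS17} is in the guarantee and the class of constraints, not in speed. Algorithm \ref{alg:two} calls an approximate counter whose running time is a polynomial of high degree, and we report no experiments. We do not claim that $0.68$ is optimal. A natural place to look for a better constant is the factor two in \eqref{eq:two}, which our proof pays at every item.

\end{document}
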